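# The Price of Pairwise Differences in Large Covariance Matrix Estimation under Heavy Tails

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Tail-robust covariance estimators often remove the unknown mean by taking pairwise differences of the observations. We determine what this costs. Suppose that the fourth central moments are at most one and that $\varepsilon=\log d/n$ is small. Consider a covariance entry whose centered product has variance at most $V\in[\varepsilon,1]$. For $d\ge n$ and confidence $1-4/d$, its minimax rate is $\sqrt{V\varepsilon}$. If $n$ is also a perfect square, the minimax rate among all functions of the multiset of pairwise differences is
$$\sqrt{V\varepsilon}+\big(\varepsilon/\log(e+\sqrt{\varepsilon}/V)\big)^{3/4}.$$
Differencing is therefore free of cost exactly when $V\gtrsim\sqrt\varepsilon$. The lower bound uses homometric samples. We also prove the entrywise rate $\sqrt{V\varepsilon}+\varepsilon^{3/4}$ for the unconstrained $\ell_1$-regularized Huber estimator, tuned with $V$. For $d\ge n^2$, we exhibit a class of $s$-sparse covariance models on which its worst-case Frobenius error is at least of order $\sqrt s\,\varepsilon^{3/4}$ under every deterministic tuning, while a two-step estimator attains $\sqrt s\,\varepsilon$.

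Keywords: Heavy tails, Covariance estimation, Pairwise differences, Minimax lower bound, Homometric sets

## I. Introduction

A large sparse covariance matrix can be estimated by thresholding the sample covariance matrix [1]. The natural noise level of entry $(k,l)$ is the variance $v_{kl}$ of the product of the two centered coordinates. Under suitable tail conditions, adaptive thresholding uses levels of order $\sqrt{v_{kl}\log d/n}$ [2].

With only four moments, the sample covariance matrix needs a robust substitute. Building on [3], the method of [4] estimates first and second moments separately. The methods of [5], [6] instead apply a robust loss to the differences $\mathbf x_i-\mathbf x_j$, which have mean zero. Yu, Wei and Zhao [7] combine this loss with an $\ell_1$ penalty in a single program. For its positive definite versions they prove the Frobenius rate $\sqrt{Ks\log d/n}$ when $n\gtrsim\sqrt s\log d$. Here $s$ counts the nonzero entries, and $K$ bounds the variance of the kernel formed from one pair. They argue that using all pairs makes more efficient use of the sample, and that a one-step method avoids accumulating errors.

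The rate in [7] does not reflect the use of all pairs, since $\lfloor n/2\rfloor$ disjoint pairs give the same order. Full efficiency would replace $K$ by $v_{kl}$. This can be a large improvement: two variables that are active in different regimes may have $v_{kl}=0$ while their kernel variance is of order one. We ask how far this replacement can be carried, by the estimator of [7] or by any other function of the pairwise differences.

### A. Contributions

Throughout, the fourth central moments are at most one and $\varepsilon=\log d/n$ is small.

- We improve the analysis of the unconstrained regularized Huber estimator. Given bounds $V_{kl}\ge v_{kl}$, entrywise tuning replaces $K$ by $V_{kl}+\sqrt\varepsilon$ (Theorem 5).
- We find the exact minimax rate for one entry among all functions of the multiset of differences (Theorem 6). The result holds at confidence $1-4/d$, for $d\ge n$, square $n$, and variance bounds in $[\varepsilon,1]$. It shows that no change of loss, penalty or constraint reduces the term $\sqrt\varepsilon$ by more than a power of a logarithm. Unrestricted estimators do not pay this term.
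- For $d\ge n^2$, we show that the unconstrained regularized Huber estimator pays the full term in Frobenius norm, with constant probability and under any deterministic entrywise tuning (Theorem 8). On an explicit class, a two-step method is better by a factor of order $(n/\log d)^{1/4}$.

### B. Organization

Section II reviews earlier bounds, and Section III defines the estimators. Section IV gives the entrywise theory. Section V treats the Frobenius norm, and Section VI concludes. Proofs are collected in the Appendix.

### C. Notation

We write $t=\log d$, $\varepsilon=t/n$ and $N=n(n-1)/2$. The Huber loss $\rho_\alpha$ has $\rho_\alpha(0)=0$ and derivative $\psi_\alpha(x)=\operatorname{sign}(x)\min(|x|,\alpha)$, where $\alpha=\infty$ is allowed. The norms $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Frobenius and entrywise $\ell_1$ norms. The constants $c,C$ and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$ are positive and absolute.

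## II. Prior Art: Kernel Variance and Product Variance

Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. copies of $\mathbf x\in\mathbb R^d$ with covariance matrix $\mathbf\Sigma^*$. Put $\mathbf e=\mathbf x-\mathbb E\mathbf x$ and
$$v_{kl}=\operatorname{Var}(e_ke_l),\qquad z_{ij}^{kl}=\tfrac12(x_{ik}-x_{jk})(x_{il}-x_{jl}).$$
The kernel $z_{ij}^{kl}$ has mean $\Sigma^*_{kl}$ and variance
$$K_{kl}=\tfrac12\big(v_{kl}+\Sigma^*_{kk}\Sigma^*_{ll}+(\Sigma^*_{kl})^2\big).$$

The bounds for the pairwise Huber estimator in [6, Thm. 3.3] and [7] depend on $\max_{k,l}K_{kl}$. The bound in [5, Thm. 3.1] depends on a matrix version of the kernel variance. The smaller quantity $v_{kl}$ appears in [2] and in the median-of-means bound [6, Thm. 3.5]. Both assume that it is bounded away from zero.

Joly and Lugosi [8] showed that median-of-means retains the fast rates of degenerate U-statistics under a finite variance. Proposition 4 below is a routine instance of their method and serves as our benchmark.

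The lower bound in Theorem 6 draws on crystallography. Two configurations are *homometric* if they have the same multiset of differences [9]. The sums $A+B$ and $A-B$ are the classical example [10]. We use this identity with $A$ and $B$ on different coordinate axes. To our knowledge, it has not previously been used to bound rates of covariance estimation.

## III. Problem Formulation

We allow the unconstrained estimator of [7, eq. (4)] to have separate parameters $\alpha_{kl}=\alpha_{lk}\in(0,\infty]$ and $\lambda_{kl}=\lambda_{lk}\ge0$ in each entry:
$$\widehat\Sigma_{kl}\in\arg\min_{\theta\in\mathbb R}\Big\{\frac1N\sum_{i<j}\rho_{\alpha_{kl}}(\theta-z_{ij}^{kl})+1(k\ne l)\,\lambda_{kl}|\theta|\Big\}.\tag{1}$$
Our main lower bound concerns a much larger class.

**Definition 1.** An estimator is *difference-based* if it depends on the data only through the unlabeled multiset $\{\mathbf x_i-\mathbf x_j:i\ne j\}$ of vectors in $\mathbb R^d$. It may use independent randomness.

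This class contains (1), the log-determinant and eigenvalue-constrained estimators of [7], and the entrywise and spectrum-wise pairwise estimators of [5], [6]. Losses and penalties may be nonconvex. Tuning and tie-breaking may depend on the multiset in any way. Methods that split the observations into blocks or folds generally lie outside the class.

## IV. Main Results

### A. Assumptions

**Assumption 2 (moments).** *For all $k$, $\mathbb E e_k^4\le1$. Moreover, $\mathbf\Sigma^*\succ\mathbf 0$.*

This is the model of [7] after rescaling. It implies $v_{kl}\le1$ and $|\Sigma^*_{kl}|\le1$. We write $\mathcal S$ for the support of $\mathbf\Sigma^*$, including the diagonal.

**Assumption 3 (sample size).** *We have $d\ge3$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant.*

For the upper bounds, let $V_{kl}=V_{lk}\in[v_{kl},1]$ be known. The choice $V_{kl}=1$ is always valid.

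### B. Statistical Theory

We begin with the benchmark. Take $J=\lceil24t\rceil$ disjoint blocks of $\lfloor n/J\rfloor$ observations. Let $\mathbf M$ be the entrywise median of their unbiased sample covariance matrices.

**Proposition 4 (two-step benchmark).** *Under Assumptions 2 and 3, with probability at least $1-1/d$,*
$$|M_{kl}-\Sigma^*_{kl}|\le C_1(\sqrt{v_{kl}\varepsilon}+\varepsilon)\quad\text{for all }k,l,$$
*where $C_1$ is absolute. Let $\widetilde{\mathbf\Sigma}$ be obtained by soft-thresholding the off-diagonal entries of $\mathbf M$ at $C_1(\sqrt{V_{kl}\varepsilon}+\varepsilon)$. On the same event,*
$$\|\widetilde{\mathbf\Sigma}-\mathbf\Sigma^*\|_F^2\lesssim\sum_{(k,l)\in\mathcal S}(V_{kl}\varepsilon+\varepsilon^2).$$

The regularized Huber estimator obeys the same bound with a larger remainder.

**Theorem 5 (improved rates).** *Suppose that Assumptions 2 and 3 hold. In (1), take*
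$$\alpha_{kl}=\sqrt{V_{kl}/\varepsilon}+\varepsilon^{-1/4},\qquad\lambda_{kl}=C_2\big(\sqrt{V_{kl}\varepsilon}+\varepsilon^{3/4}\big),$$
*for a suitable absolute constant $C_2$. With probability at least $1-1/d$, the estimator vanishes outside $\mathcal S$ and satisfies $|\widehat\Sigma_{kl}-\Sigma^*_{kl}|\le3\lambda_{kl}$ on $\mathcal S$. In particular,*
$$\|\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_F^2\lesssim\sum_{(k,l)\in\mathcal S}(V_{kl}\varepsilon+\varepsilon^{3/2}),\qquad\|\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_1\lesssim\sum_{(k,l)\in\mathcal S}(\sqrt{V_{kl}\varepsilon}+\varepsilon^{3/4}).$$

When the variances $\Sigma^*_{kk}$ are bounded below, the kernel variance gives only $\sqrt\varepsilon$ per entry. Theorem 5 improves this by a factor of up to $\varepsilon^{-1/4}$. We now show that the exponent $3/4$ is forced by the differences themselves.

Let $\mathcal P(V)$ be the set of laws that satisfy Assumption 2 and $v_{12}\le V$. Let $\mathcal R(V)$ be the infimum of all $r\ge0$ for which some estimator $T$ satisfies
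$$\sup_{P\in\mathcal P(V)}\Pr{}_P\big(|T-\Sigma^*_{12}|>r\big)\le4/d.$$
This is the confidence level used in [7]. Define $\mathcal R_{\rm diff}(V)$ in the same way, with $T$ required to be difference-based.

**Theorem 6 (the price of differencing).** *Suppose that Assumption 3 holds, $d\ge n$, $n$ is a perfect square, and $\varepsilon\le V\le1$. Put $\Lambda=\log(e+\sqrt\varepsilon/V)$. Then*
$$\mathcal R(V)\asymp\sqrt{V\varepsilon},\qquad\mathcal R_{\rm diff}(V)\asymp\sqrt{V\varepsilon}+(\varepsilon/\Lambda)^{3/4}.$$
*The lower bounds already hold for laws with $|\mathcal S|=d+2$. Only the lower bound $(\varepsilon/\Lambda)^{3/4}$ uses the condition that $n$ is a square.*

The ratio $\mathcal R_{\rm diff}(V)/\mathcal R(V)$ is thus bounded if and only if $V\gtrsim\sqrt\varepsilon$. At $V=\varepsilon$, the two rates are $\varepsilon$ and $(\varepsilon/\log(1/\varepsilon))^{3/4}$.

The example behind the theorem is simple. Take two nearly exclusive events of probability $p\approx\sqrt\varepsilon$, and multiply their indicators by $p^{-1/4}$. Their covariance is about $-p^{3/2}\approx-\varepsilon^{3/4}$. Only $np^2\lesssim\log d$ joint occurrences are needed to make the sample an exact Cartesian product. The differences of a product are unchanged when one coordinate is reflected, but the covariance changes sign.

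## V. A Lower Bound for the Regularized Huber Estimator

Theorem 6 concerns one entry and an event of small probability. In a large sparse matrix, rare events occur in many of the zero entries, and the penalty must be large enough to suppress them. For (1), this produces a loss in Frobenius norm with constant probability.

**Definition 7.** Let $d$ be even, $\mathcal I=\{1,\dots,d/2\}$ and $\mathcal J=\{d/2+1,\dots,d\}$. The class $\mathcal Q(s)$ consists of the laws satisfying Assumption 2 for which:

- $|\mathcal S|\le s$;
- distinct coordinates within $\mathcal I$, and within $\mathcal J$, are uncorrelated;
- $v_{kl}\le\varepsilon$ for all $(k,l)\in\mathcal I\times\mathcal J$.

This class describes two groups of variables that are seldom large at the same time.

**Theorem 8 (arbitrary tuning).** *Suppose that Assumption 3 holds, $d\ge n^2$ is even, and $2d\le s\le d/\varepsilon$. For every deterministic choice of $(\alpha_{kl})$ and $(\lambda_{kl})$, there is a law in $\mathcal Q(s)$ under which, with probability at least $1/4$, every solution of (1) satisfies*
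$$\|\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_F^2\gtrsim s\,\varepsilon^{3/2}.$$

On $\mathcal Q(s)$, take $V_{kl}=\varepsilon$ between the groups and $V_{kl}=1$ within them. Theorem 5 gives the squared error $O(d\varepsilon+s\varepsilon^{3/2})$, so Theorem 8 is sharp for $s\ge d/\sqrt\varepsilon$. Proposition 4 gives $O(d\varepsilon+s\varepsilon^2)$.

At $s=\lfloor d/\varepsilon\rfloor$, the best-tuned one-step estimator therefore has worst-case Frobenius error of order $\sqrt s\,\varepsilon^{3/4}$, while the two-step estimator attains $\sqrt s\,\varepsilon$. Projecting $\widetilde{\mathbf\Sigma}$ onto the positive semidefinite cone preserves its Frobenius bound.

## VI. Conclusion

Using all pairs lowers the effective variance of a robust covariance entry to $v_{kl}+\sqrt{\log d/n}$. In the setting of Theorem 6, difference-based methods can improve the second term only logarithmically, whereas median-of-means reduces it to $\log d/n$. The gap concerns entries with small product variance, and it is consistent with the uniform bounds of [7]. We have not proved the homometric lower bound for non-square $n$. Nor have we extended Theorem 8 to data-driven tuning or to the positive definite versions of (1).

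## Appendix A: Proofs of Statistical Theory

Assumption 3 gives $t\ge1$ and $n\ge1/\varepsilon_0$. Whenever $d\ge n$, we may therefore take $n$, $d$ and $t$ to exceed any fixed absolute constant.

### A. Technical Lemmata

**Lemma 9 (known inequalities).** *Let $X_1,\dots,X_n$ be i.i.d. and $1\le u\le n$. For a symmetric kernel $h$, write $U(h)=N^{-1}\sum_{i<j}h(X_i,X_j)$.*

*(a) If $\mathbb Eg(X_1)=0$, $|g|\le B$ and $\mathbb Eg^2\le W$, then with probability at least $1-2e^{-u}$,*
$$\Big|\frac1n\sum_ig(X_i)\Big|\lesssim\sqrt{\frac{Wu}n}+\frac{Bu/n}{\log(e+B^2u/(nW))}.$$

*(b) If $\mathbb E[h(X_1,X_2)\mid X_1]=0$ and $|h|\le B$, then with probability at least $1-Ce^{-u}$,*
$$|U(h)|\lesssim(\mathbb Eh^2)^{1/2}\,u/n+B(u/n)^{3/2}.$$

*(c) If $0\le h\le1$ and $x>0$, then $\Pr(U(h)\le\mathbb Eh-x)\le\exp(-2\lfloor n/2\rfloor x^2)$.*

Part (a) follows by inverting Bennett's tail bound $2\exp\{-\frac{nx}{2B}\log(1+Bx/W)\}$; see [11, Thm. 2.9]. Part (b) is a simplified form of the inequality for canonical U-statistics in [12], [13]. Part (c) is from [14].

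Now fix $(k,l)$, and write $v=v_{kl}$ and $\theta^*=\Sigma^*_{kl}$. For $R\in[1,\infty]$, define
$$z_{ij}=\tfrac12\psi_R(x_{ik}-x_{jk})\,\psi_R(x_{il}-x_{jl}),\qquad G(\theta)=\frac1N\sum_{i<j}\psi_\alpha(z_{ij}-\theta).$$
The function $G$ is nonincreasing and 1-Lipschitz, and it has a root. For $R=\infty$ and $\alpha=\alpha_{kl}$, the optimality conditions of (1) give
$$|G(\widehat\Sigma_{kl})|\le\lambda_{kl},\qquad\text{and}\qquad\widehat\Sigma_{kl}=0\ \text{ if }k\ne l\text{ and }|G(0)|<\lambda_{kl}.\tag{2}$$

**Lemma 10 (score bound).** *Suppose that Assumptions 2 and 3 hold. Let $\varepsilon^{-1/4}\le\alpha<\infty$ and*
$$W\ge v+R^{-4}+\min(\alpha^{-2},R^4\alpha^{-6}).$$
*With probability at least $1-d^{-3}$,*
$$|G(\theta^*)|\lesssim\frac{\sqrt v}{R^2}+\frac1{R^4}+\frac v\alpha+\frac1{\alpha^3}+\sqrt{W\varepsilon}+\frac{\alpha\varepsilon}{\log(e+\alpha^2\varepsilon/W)}+\varepsilon+\alpha\varepsilon^{3/2},\tag{3}$$
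*and, for all $\theta$,*
$$|G(\theta)-G(\theta^*)|\ge\tfrac12\min(|\theta-\theta^*|,\alpha/2).\tag{4}$$

*Proof:* Let $(\xi,\eta)$ and $(\xi',\eta')$ be independent copies of $(e_k,e_l)$. Write $\mathbb E'$ for expectation over the second copy, and put $\phi=\psi_R$. Define
$$z=\tfrac12\phi(\xi-\xi')\phi(\eta-\eta'),\qquad\chi=\tfrac12\big(\phi(\xi)\phi(\eta')+\phi(\xi')\phi(\eta)\big),$$
$$r=z+\chi-\tfrac12(\xi\eta+\xi'\eta'),\qquad w=\tfrac12(\xi\eta+\xi'\eta')-\theta^*+r.$$
Then $z-\theta^*=w-\chi$.

*Step 1: the term $w$.* We claim that $|r|\le4(|\xi\eta|+|\xi'\eta'|)$. By symmetry, assume $|\xi|\ge|\xi'|$, so that $|\phi(\xi')\phi(\eta)|\le|\xi\eta|$. If $|\eta|\ge|\eta'|$, then $|2z+\phi(\xi)\phi(\eta')|\le5|\xi\eta|$. Otherwise, use
$$2z+\phi(\xi)\phi(\eta')=[\phi(\xi-\xi')-\phi(\xi)]\,\phi(\eta-\eta')+\phi(\xi)\,[\phi(\eta-\eta')-\phi(-\eta')].$$
Since $\phi$ is 1-Lipschitz, this has absolute value at most $2|\xi'\eta'|+|\xi\eta|$. The claim follows.

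Moreover, $r=0$ unless one of $|\xi|,|\xi'|,|\eta|,|\eta'|$ exceeds $R/2$. That event has probability at most $64R^{-4}$. Using $|\xi\eta|\le|\xi\eta-\theta^*|+1$ and the Cauchy–Schwarz inequality, we obtain
$$|\mathbb Ew|\lesssim\sqrt v\,R^{-2}+R^{-4},\qquad\mathbb Ew^2\lesssim v+R^{-4}.$$

*Step 2: the term $\chi$.* The moment bound gives $|\mathbb E\phi(\xi)|,|\mathbb E\phi(\eta)|\le R^{-3}$. Hence $|\mathbb E\chi|\le R^{-6}$ and $\|\mathbb E'\chi\|_{L^2}\le R^{-3}$. By convexity, $\mathbb E'\chi^4\le\frac12(\phi(\xi)^4+\phi(\eta)^4)$. It follows that
$$\mathbb E\chi^4\le1,\qquad\|\mathbb E'\chi^2\|_{L^2}\le1,\qquad\|\mathbb E'\chi^4\|_{L^2}\le R^2.$$

*Step 3: clipping.* Put $h=\psi_\alpha(w-\chi)$. Then
$$|h-(w-\chi)|\le(|w|-\tfrac\alpha2)_++(|\chi|-\tfrac\alpha2)_+\lesssim\min\Big(|w|,\frac{w^2}\alpha\Big)+\min\Big(\frac{\chi^2}\alpha,\frac{\chi^4}{\alpha^3}\Big).$$
By Steps 1 and 2, $|\mathbb Eh|$ is bounded by the first four terms of (3). The same steps give $\mathbb E(\mathbb E'h)^2\lesssim W$ and $\mathbb Eh^2\le\mathbb E(z-\theta^*)^2\lesssim1$.

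Let $g=\mathbb E'h-\mathbb Eh$. The Hoeffding decomposition reads
$$G(\theta^*)=\mathbb Eh+\frac2n\sum_ig(\mathbf x_i)+U(h_2),$$
where $|g|\le2\alpha$, and $h_2$ is canonical with $|h_2|\le4\alpha$ and $\mathbb Eh_2^2\le\mathbb Eh^2$. Lemma 9(a) and (b), with $u$ a large constant multiple of $t$, give (3) with failure probability at most $d^{-3}/2$.

*Step 4: curvature.* We argue as in [7, Prop. 7]. Chebyshev's inequality gives $\Pr(|z-\theta^*|>\alpha/2)\le1/4$. By Lemma 9(c), at least half of the pairs satisfy $|z_{ij}-\theta^*|\le\alpha/2$, except with probability $e^{-\lfloor n/2\rfloor/8}\le d^{-3}/2$. The corresponding summands of $G$ have slope $-1$ on $[\theta^*-\alpha/2,\theta^*+\alpha/2]$. All summands are nonincreasing, so (4) follows. ∎

### B. Proof of Proposition 4

*Proof:* Let $m=\lfloor n/J\rfloor\asymp1/\varepsilon$. For $R=\infty$, the decomposition $z-\theta^*=w-\chi$ is the Hoeffding decomposition of the kernel. An entry of a block covariance matrix is therefore unbiased, with variance
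$$\frac{v_{kl}}m+\frac{2\,\mathbb E\chi^2}{m(m-1)}\lesssim v_{kl}\varepsilon+\varepsilon^2.$$
It deviates by more than two standard deviations with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}\le d^{-3}$. A union bound gives the first claim. On this event, thresholding removes every entry outside $\mathcal S$ and moves each remaining entry by at most its threshold. ∎

### C. Proof of Theorem 5

*Proof:* Apply Lemma 10 to every entry, with $R=\infty$, $\alpha=\alpha_{kl}$ and $W=V_{kl}+\alpha_{kl}^{-2}$. Each term of (3) is $O(\sqrt{V_{kl}\varepsilon}+\varepsilon^{3/4})$. For $C_2$ large enough, both $|G(\theta^*)|\le\lambda_{kl}/2$ and (4) hold for all entries with probability at least $1-1/d$.

By (2), the entries outside $\mathcal S$ vanish, and every entry satisfies $|G(\widehat\Sigma_{kl})-G(\theta^*)|\le3\lambda_{kl}/2$. Since $\lambda_{kl}=C_2\varepsilon\alpha_{kl}$, this is less than $\alpha_{kl}/4$. Then (4) gives $|\widehat\Sigma_{kl}-\theta^*|\le3\lambda_{kl}$. ∎

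### D. Proof of Theorem 6

*Proof: Step 1: upper bounds.* Since $V\ge\varepsilon$, Proposition 4 gives $\mathcal R(V)\lesssim\sqrt{V\varepsilon}$. If $V\ge\sqrt\varepsilon$, Theorem 5 gives the same bound for $\mathcal R_{\rm diff}(V)$.

Suppose that $V<\sqrt\varepsilon$. Let $T$ be the smallest root of $G$ for the entry $(1,2)$, with
$$\alpha=(\Lambda/\varepsilon)^{1/4},\qquad W_0=\max(V,\alpha^{-3}),\qquad R^4=W_0\alpha^6.$$
This estimator is difference-based, and Lemma 10 applies with $W=3W_0$. In (3) we have
$$\frac{\sqrt v}{R^2}\le\alpha^{-3},\quad R^{-4}\le\alpha^{-3},\quad\frac v\alpha\le\sqrt{V\varepsilon},\quad\sqrt{W\varepsilon}\lesssim\sqrt{V\varepsilon}+\varepsilon^{7/8}.$$
Since $1\le\sqrt\varepsilon/V\le\varepsilon^{-1/2}$,
$$\alpha^2\varepsilon/W_0\ge\min(\sqrt\varepsilon/V,\varepsilon^{-1/4})\ge(\sqrt\varepsilon/V)^{1/2}.$$
The logarithm in (3) is thus $\gtrsim\Lambda$, and $\alpha\varepsilon/\Lambda=\alpha^{-3}=(\varepsilon/\Lambda)^{3/4}$. The terms $\varepsilon^{7/8}$, $\varepsilon$ and $\alpha\varepsilon^{3/2}$ are of smaller order because $\Lambda\lesssim\log(1/\varepsilon)$. Now (4) yields $|T-\theta^*|\lesssim\sqrt{V\varepsilon}+(\varepsilon/\Lambda)^{3/4}$ with probability at least $1-d^{-3}$.

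*Step 2: reduction to two laws.* We will construct pairs $P_\pm\in\mathcal P(V)$ that differ by the reflection $x_2\mapsto-x_2$. For $k\ge3$, let $x_k=D\sigma_k$. Here $D\sim\mathrm{Bernoulli}(1/n)$ and the uniform signs $\sigma_k$ are mutually independent and independent of $(x_1,x_2)$. With probability at least $1/4$, these coordinates vanish in all $n$ observations.

Suppose that the input of an estimator takes one particular value with probability greater than $8/d$ under each law. Given this input, the output is nonnegative with probability at least $1/2$, or nonpositive with probability at least $1/2$. Under one of the laws, the error is then at least $|\Sigma^*_{12}|$ with probability greater than $4/d$.

*Step 3: arbitrary estimators.* This is the standard rare-event argument; compare [15]. Let $B\sim\mathrm{Bernoulli}(\varepsilon/4)$, let $\sigma$ be a uniform sign, and let $\sigma'$ be a sign with mean $1/2$, all independent. Put
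$$(x_1,x_2)=(4V/\varepsilon)^{1/4}B\sigma\,(1,\pm\sigma').$$
Both laws lie in $\mathcal P(V)$, and $|\Sigma^*_{12}|=\sqrt{V\varepsilon}/4$. The whole sample is zero with probability at least $\frac14(1-\varepsilon/4)^n\ge\frac14d^{-1/2}>8/d$. Hence $\mathcal R_{\rm diff}(V)\ge\mathcal R(V)\ge\sqrt{V\varepsilon}/4$.

*Step 4: the laws for difference-based estimators.* Write $n=m^2$, and set
$$j=\max\big(1,\lfloor\sqrt{t/(20\Lambda)}\rfloor\big),\quad p=j/m,\quad q=\tfrac12p\min(V,p),\quad L=p^{-1/4}.$$
Then $\varepsilon/(80\Lambda)\le p^2\le\varepsilon/6$. Let $B_1,B_2$ be $\mathrm{Bernoulli}(p)$ variables with $\Pr(B_1=B_2=1)=q$. Under $P_\pm$, put $(x_1,x_2)=L(B_1,\pm B_2)$.

The fourth central moments are at most $L^4p=1$. All four atoms have positive mass, so $\mathbf\Sigma^*\succ\mathbf0$. Also,
$$v_{12}\le L^4\,\mathbb E\big[(B_1-p)^2(B_2-p)^2\big]\le\frac{q+2p^3+p^4}p\le\frac V2+3p^2\le V.$$
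Thus $P_\pm\in\mathcal P(V)$, and
$$|\Sigma^*_{12}|=L^2(p^2-q)\ge\tfrac12p^{3/2}\gtrsim(\varepsilon/\Lambda)^{3/4}.$$

*Step 5: homometric samples.* Let $\mathcal E$ be the event that the four values of $(B_1,B_2)$ have counts
$$n_{11}=j^2,\qquad n_{10}=n_{01}=j(m-j),\qquad n_{00}=(m-j)^2.$$
Let $\mathcal A$ be the multiset consisting of $j$ copies of $L$ and $m-j$ zeros. On $\mathcal E$, the first two coordinates of the sample form the multiset $\mathcal A\times(\pm\mathcal A)$. For either sign, its $n^2$ ordered differences form $(\mathcal A-\mathcal A)\times(\mathcal A-\mathcal A)$. The multisets remain equal after deleting the $n$ differences of a point with itself. By Step 2, it suffices to show that $\Pr(\mathcal E)>32/d$.

If $B_1$ and $B_2$ were independent, the four counts would equal their expectations. Stirling's formula would then give $\mathcal E$ probability at least
$$c\sqrt{\frac n{n_{00}n_{10}n_{01}n_{11}}}\ge\frac c{j^2m}.$$
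On $\mathcal E$, the likelihood ratio of the actual law to the independent law is
$$\Big(\frac q{p^2}\Big)^{j^2}\Big(\frac{p-q}{p-p^2}\Big)^{2j(m-j)}\Big(\frac{1-2p+q}{(1-p)^2}\Big)^{(m-j)^2}\ge\Big(\frac q{p^2}\Big)^{j^2}e^{-2j^2}.$$
Consequently,
$$\Pr(\mathcal E)\ge c\,m^{-1}e^{-4j^2}\min(V/p,1)^{j^2}.$$
If $j=1$, the right side is $\gtrsim\min(V,1/m)\ge t/d$, because $d\ge n$. If $j\ge2$, we use $\min(V/p,1)\ge e^{-\Lambda}$ and $5j^2\Lambda\le t/4$ to obtain $\Pr(\mathcal E)\gtrsim d^{-3/4}$. In both cases $\Pr(\mathcal E)>32/d$ for $d$ large. ∎

### E. Proof of Theorem 8

*Proof:* Put $A=3000$. Let $\nu\le1/(48A)$ be a small absolute constant, fixed in Case 3 before $\varepsilon_0$ is chosen. Set
$$\Delta=\tfrac12\nu\varepsilon^{3/4}.$$
Note that $s\le dn\le d^{3/2}$. For each entry, $G$ denotes the score with $R=\infty$ and $\alpha=\alpha_{kl}$.

Call a pair $(k,l)\in\mathcal I\times\mathcal J$ *blind* if $\lambda_{kl}\ge4\Delta$ or $\alpha_{kl}\le A\Delta$. For a pair that is not blind, (2) and the Lipschitz property give
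$$|G(0)|\ge5\Delta\ \Longrightarrow\ |\widehat\Sigma_{kl}|\ge\Delta.\tag{5}$$
There are $d^2/4$ pairs, and at most $\log_2n\le t$ dyadic intervals are needed to cover $(A\Delta,10n\Delta)$. One of the following three cases therefore occurs.

**Case 1: at least half of the pairs are blind.** We construct a signal that the estimator misses.

Let $h\ge1$ be the largest power of two with $h^2\le s/d-1$. Then $s/(8d)\le h^2\le1/\varepsilon$. Let $\mathbf H$ be an $h\times h$ Hadamard matrix. Define block diagonal matrices $\mathbf\Gamma$ and $\mathbf\Theta$ of order $d/2$, each with $\lfloor d/(2h^2)\rfloor$ blocks and padded with zeros. Their blocks are, respectively,
$$\mathbf I_h\otimes\mathbf 1_h\mathbf 1_h^T\qquad\text{and}\qquad h^{-1/2}\mathbf H\otimes\mathbf 1_h\mathbf 1_h^T.$$
Both matrices have spectral norm $h$. Put $\omega=\frac12\varepsilon^{3/4}\sqrt h$, so that $\omega h\le1/2$ and $\omega^2\le\varepsilon/4$.

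Let $\mathbf x=\mathbf0$ with probability $1-3\nu$. With probability $\nu$ each, let $\mathbf x$ be centered Gaussian with one of the positive semidefinite covariance matrices
$$\begin{bmatrix}\mathbf I-\omega\mathbf\Gamma&\mathbf0\\\mathbf0&\mathbf0\end{bmatrix},\qquad\begin{bmatrix}\mathbf0&\mathbf0\\\mathbf0&\mathbf I-\omega\mathbf\Gamma\end{bmatrix},\qquad\omega\begin{bmatrix}\mathbf\Gamma&\mathbf\Theta\\\mathbf\Theta^T&\mathbf\Gamma\end{bmatrix}.$$
Then
$$\mathbf\Sigma^*=\nu\begin{bmatrix}\mathbf I&\omega\mathbf\Theta\\\omega\mathbf\Theta^T&\mathbf I\end{bmatrix}\succ\mathbf0,\qquad|\mathcal S|\le d+dh^2\le s.$$
The fourth moments are at most $6\nu$, and $\mathbb Ex_k^2x_l^2\le3\nu\omega^2\le\varepsilon$ on $\mathcal I\times\mathcal J$. The law thus belongs to $\mathcal Q(s)$.

At least $dh^2/4\ge s/32$ pairs have $|\Sigma^*_{kl}|=\Delta$. By averaging over permutations within $\mathcal I$ and within $\mathcal J$, we may relabel the coordinates of the law so that at least half of these pairs are blind. Fix one such blind pair. We show that $|\widehat\Sigma_{kl}|\le\Delta/2$ with probability at least $1/2$.

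First suppose that $\alpha_{kl}\le A\Delta$. Let $f$ be the fraction of nonzero values among the $z_{ij}$. Since $\mathbb Ef\le6\nu$, we have $f<1/(4A)$ with probability at least $1/2$. On that event,
$$G(\Delta/2)\le\alpha_{kl}f-(1-f)\min(\alpha_{kl},\Delta/2)<0.$$
Likewise $G(-\Delta/2)>0$. By convexity, every minimizer lies in $[-\Delta/2,\Delta/2]$.

Next suppose that $\lambda_{kl}\ge4\Delta$. Condition on the mixture components of two observations. Their differences $(a,b)$ in coordinates $k,l$ are then centered Gaussian. Write $b=\beta a+\tilde b$ with $\tilde b$ independent of $a$. Symmetry gives $\mathbb E\psi_\alpha(a\tilde b/2)=0$, and so
$$|\mathbb E\psi_\alpha(ab/2)|\le\tfrac12|\beta|\,\mathbb Ea^2=\tfrac12|\operatorname{Cov}(a,b)|.$$
Averaging over the components yields $|\mathbb EG(0)|\le\Delta$.

To bound the variance, use the notation of Lemma 10. The kernel $\psi_\alpha(-\chi)$ is canonical because $\mathbf x$ and $-\mathbf x$ have the same law. Its U-statistic has variance at most $1/N$. The remaining kernel satisfies
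$$|\psi_\alpha(z)-\psi_\alpha(-\chi)|\le\tfrac12(|\xi\eta|+|\xi'\eta'|),$$
so its U-statistic has variance at most $2\varepsilon/n$. The standard deviation of $G(0)$ is therefore at most $4\varepsilon\le\Delta$. Hence $\mathbb E|G(0)|\le2\Delta$. Markov's inequality and (2) give $\widehat\Sigma_{kl}=0$ with probability at least $1/2$.

We have found at least $s/64$ pairs, each of which has error at least $\Delta/2$ with probability at least $1/2$. With probability at least $1/3$, a quarter of them have such an error simultaneously. This proves the claim in Case 1.

In the remaining cases, $\mathbf\Sigma^*$ will be diagonal. By (5), it suffices to produce $s$ non-blind pairs with $|G(0)|\ge5\Delta$.

**Case 2: a set $\mathcal B$ of at least $d^2/16$ non-blind pairs has $\alpha_{kl}\ge10n\Delta$.**

Put $L^2=5n\Delta$ and $p=n^{-1/4}/t$. An observation is *active* with probability $1/n$ and is zero otherwise. An active observation has independent coordinates, equal to $\pm L$ with probability $p/2$ each and to zero otherwise. Since $L^4/n\le t^{3/2}n^{-1/2}$, we have
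$$\mathbb Ex_k^4=pL^4/n\le1,\qquad v_{kl}=p^2L^4/n\le\varepsilon\quad(k\ne l).$$
The law is thus in $\mathcal Q(s)$.

With probability at least $1/e$, exactly one observation is active. Condition on this event. Let $X$ count the pairs in $\mathcal B$ whose two coordinates are both nonzero in that observation. Each such pair has $|G(0)|=L^2/n=5\Delta$. Moreover,
$$\mathbb EX=p^2|\mathcal B|\ge d^{7/4}/(16t^2)\ge2d^{3/2}.$$
Each pair shares an index with at most $d$ pairs, so $\operatorname{Var}X\le d\,\mathbb EX$. Chebyshev's inequality gives $X\ge s$ with conditional probability at least $1-2d^{-1/2}$. The unconditional probability is at least $1/4$.

**Case 3: a set $\mathcal B$ of at least $d^2/(16t)$ non-blind pairs has $\alpha_{kl}\in[a,2a]$, where $A\Delta\le a\le10n\Delta$.**

Put
$$\kappa=\lceil30n\Delta/a\rceil,\qquad L=16a,\qquad p=\min(12\kappa/n,L^{-4}).$$
Then $3\le\kappa\le40n\Delta/a\le40n/A$, and $3p\le1/2$. Each observation is of one of two equally likely types.

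- Type 1 vanishes on $\mathcal J$. Its coordinates in $\mathcal I$ independently take the values $L,-L/2,0$ with probabilities $p,2p,1-3p$.
- Type 2 vanishes on $\mathcal I$. Its coordinates in $\mathcal J$ independently take the values $1,-1/2$ with probabilities $1/3,2/3$.

All coordinates are centered given the type, the fourth moments are at most one, and $v_{kl}=0$ on $\mathcal I\times\mathcal J$. The law is thus in $\mathcal Q(s)$.

Let $Z_k=\sum_i\operatorname{sign}(x_{ik})$. Fix $(k,l)\in\mathcal B$. Two observations of the same type give $z_{ij}=0$. If $i$ has type 1 and $j$ has type 2, then $z_{ij}=-x_{ik}x_{jl}/2$. This is either zero or at least $L/8\ge\alpha_{kl}$ in absolute value. Hence
$$|G(0)|=\alpha_{kl}|Z_kZ_l|/N\ge5\Delta\quad\text{whenever }|Z_k|\ge\kappa\text{ and }|Z_l|\ge n/12.\tag{6}$$

Except with probability $e^{-cn}$, the number $n_1$ of type 1 observations lies in $[n/3,2n/3]$. Condition on such an assignment of types. The variables $Z_k$ are then independent. For $l\in\mathcal J$ we have $\mathbb EZ_l\le-n/9$. By Hoeffding's inequality, all $l\in\mathcal J$ satisfy $|Z_l|\ge n/12$, except with probability $de^{-cn}\le1/d$.

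We claim that $\Pr(|Z_k|\ge\kappa)\ge d^{-1/8}$ for every $k\in\mathcal I$. If $p=12\kappa/n$, then $Z_k$ has mean $-n_1p\le-4\kappa\le-12$ and variance at most $3n_1p$. Chebyshev's inequality gives $\Pr(Z_k\le-\kappa)\ge1/2$.

Otherwise, $p=L^{-4}<12\kappa/n$. The probability that coordinate $k$ takes the value $-L/2$ exactly $\kappa$ times and is zero elsewhere is at least
$$\binom{n_1}\kappa(2p)^\kappa(1-3p)^{n_1}\ge\Big(\frac{2np}{3\kappa}\Big)^\kappa e^{-48\kappa}.$$
From $L\le640n\Delta/\kappa$ we get $L^4\le(320\nu)^4nt^3/\kappa^4$. With $\gamma=(e^{49}(320\nu)^4)^{1/3}$, the last probability is therefore at least
$$\big(\kappa/(\gamma t)\big)^{3\kappa}\ge e^{-3\gamma t/e}.$$
Here we used $(x/y)^x\ge e^{-y/e}$ for $x,y>0$. Choosing $\nu$ so that $3\gamma/e\le1/8$ proves the claim.

Finally, let $X$ count the pairs $(k,l)\in\mathcal B$ with $|Z_k|\ge\kappa$. Then $\mathbb EX\ge d^{15/8}/(16t)\ge2d^{3/2}$ and $\operatorname{Var}X\le d\,\mathbb EX$. Thus $X\ge s$ with conditional probability at least $1-2d^{-1/2}$. Together with (5) and (6), this completes the proof. ∎
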